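# Multiple Wasserstein Gradient Descent Reaches the Pareto Front Without Convexity, with a Near-Optimal Number of Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-target sampling, where one distribution should be close in Kullback–Leibler (KL) divergence to $K$ targets at once. Multiple Wasserstein Gradient Descent (MWGraD) was proposed for this task, but its known global guarantees need log-concave targets and act on distributions rather than particles. We remove both restrictions. First, we prove that the MWGraD flow exists and is unique for smooth, non-convex potentials. Under a log-Sobolev inequality, it converges exponentially to a single Pareto optimal distribution that is no worse than the initialization in any objective. Second, we give a discrete-time, $N$-particle realization of this flow that needs no kernel and no score estimate. It approaches the Pareto front at a linear rate, up to an error $\tilde O(K/N)$ that holds uniformly in time. Hence $\tilde O(K/\epsilon)$ particles give accuracy $\epsilon$, and the dimension enters this number only through logarithms. A lower bound shows that $\Omega(K/\epsilon)$ particles are necessary. The particle guarantee extends to entropy-regularized convex functionals.

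## 1 Introduction

Sampling from a density $\pi$ can be viewed as minimizing $\mathrm{KL}(q\|\pi)$ over distributions $q$. In Bayesian multi-task learning there are several targets $\pi_k\propto e^{-V_k}$ on $\mathbb R^d$, and one distribution has to serve all of them (Phan et al., 2022). This gives the problem

$$\min_{q\in\mathcal P_2(\mathbb R^d)}\big(F_1(q),\dots,F_K(q)\big),\qquad F_k(q)=\mathrm{KL}(q\|\pi_k),\tag{1}$$

with $K\ge2$, understood in the Pareto sense. It is the main instance of Multi-Objective Distributional Optimization (MODO).

Nguyen et al. (2025) introduced MODO together with the algorithm MWGraD. It follows the convex combination of Wasserstein gradients that has the smallest norm. They proved approximate Pareto stationarity, up to a floor set by an assumed bound on the gradient error. Their proof also assumes geodesic smoothness, which the KL divergence does not have. Later work obtained global rates for convex potentials, in continuous time (Nguyen et al., 2026) and with proximal steps on distributions (Nguyen, 2026).

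These results leave three basic questions open. Is the MWGraD flow well defined? Nguyen et al. (2026) construct it for Gaussians and leave general existence and uniqueness to future work. Does it reach a Pareto optimal distribution for multimodal targets, such as those in the original experiments? Can finitely many particles do the same, and how many are needed?

We answer all three.

* The flow is well posed for potentials with bounded Hessians. If the geometric means of the targets satisfy a log-Sobolev inequality, it converges to one Pareto optimal distribution at the sharp exponential rate (Theorem 1).
* A particle algorithm, which we call Balanced MWGraD (B-MWGraD), keeps the simultaneous descent and the linear convergence, up to an error $\tilde O(K/N)$ (Theorem 2). Its many-particle, small-step limit is the MWGraD flow (Theorem 3).
* The resulting number of particles is optimal up to logarithms (Theorem 4).

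The main obstacle is that the weights are computed from the particles that they then move. The weights can be arbitrarily sensitive to the particles, so a coupling argument would depend on the conditioning of the weight problem. We use a different observation. The particles interact only through the choice of a weight vector, and this choice carries $\tilde O(K)$ nats of information per round. We show that the whole cloud pays no more than this in relative entropy.

## 2 Related Works

**Multi-Objective Distributional Optimization.** MT-SGD (Phan et al., 2022) and MWGraD carry the Multiple Gradient Descent Algorithm (Désidéri, 2012) over to distributions. Already in Euclidean space the min-norm direction is only Hölder continuous (Svaiter, 2018), so uniqueness of its flow is delicate (Attouch et al., 2015). The closest work to ours is Nguyen (2026). For convex potentials it identifies the Pareto set, proves accelerated rates, and notes that the entropy cancels from its weight problem. Its particle implementation uses neural networks whose error is not certified. We know of no earlier finite-particle guarantee for a descent method for (1).

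**Sampling and Particle Systems.** We move particles with the proximal sampler (Lee et al., 2021; Y. Chen et al., 2022). Langevin dynamics with multipliers for *prescribed* constraints are studied by Eberle et al. (2017), Liu et al. (2021), Chamon et al. (2024) and Assadek (2026). The integration by parts in Section 4.1 is that of score matching (Hyvärinen, 2005), and Liu et al. (2021) use it to compute a multiplier. Time-uniform $O(1/N)$ errors are known for a single mean-field objective with smooth interaction (F. Chen et al., 2022). The min-norm interaction is not smooth and has a continuum of equilibria.

**Certificates and Adaptive Selection.** Our weight search uses the accuracy certificates of Nemirovski et al. (2010). Its output solves an expected variational inequality in the sense of Zhang et al. (2025). Charging an adaptive choice by its information content is an idea from adaptive data analysis (Dwork et al., 2015; Russo and Zou, 2016) and best-of-$n$ sampling (Beirami et al., 2024). We combine these tools with hypercontractivity (Gross, 1975).

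## 3 Preliminaries

### 3.1 Basic Concepts of Relative Entropy and Sampling

We write $\mathrm{TV}$ for total variation, $W_2$ for the 2-Wasserstein distance, and $I(q\|\pi)=\int|\nabla\log(q/\pi)|^2dq$. A distribution $\pi$ satisfies the log-Sobolev inequality ($\alpha$-LSI) if $\mathrm{KL}(q\|\pi)\le I(q\|\pi)/(2\alpha)$ for all $q$. In that case (Bakry et al., 2014; Chafaï, 2004):

* $\pi^{\otimes N}$ satisfies the $\alpha$-LSI;
* $\pi*\mathcal N(0,tI)$ satisfies the $\frac{\alpha}{1+\alpha t}$-LSI;
* $\pi$ has Gaussian concentration and satisfies Talagrand's inequality $W_2^2(q,\pi)\le\frac2\alpha\mathrm{KL}(q\|\pi)$.

We often use the Donsker–Varadhan inequality

$$\int f\,dq-\log\int e^f d\pi\le \mathrm{KL}(q\|\pi).\tag{2}$$

The supremum of its left side over bounded $f$ equals its right side. If $P$ is a law of $N$ particles and $\bar q$ is the average of its marginals, then

$$N\,\mathrm{KL}(\bar q\|\pi)\le\mathrm{KL}(P\|\pi^{\otimes N}).\tag{3}$$

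A *proximal step* of size $h$ for $\pi\propto e^{-V}$ moves $x$ to $x'$ by drawing

$$y\sim\mathcal N(x,hI),\qquad x'\sim\mathsf R(\cdot\,|\,y)\propto\exp\big(-V(x')-|x'-y|^2/(2h)\big).$$

Let $\nabla V$ be $L$-Lipschitz and $h=1/(2Ld)$. Rejection sampling then makes the second draw exactly, using one well-conditioned convex minimization and $O(1)$ expected evaluations of $V$ (Y. Chen et al., 2022, Section 4.2).

### 3.2 Basic Concepts of MODO and MWGraD

Let $\mathcal W\subset\mathbb R^K$ be the probability simplex. Put $V=(V_1,\dots,V_K)$, $V_u=\langle u,V\rangle$ and $\operatorname{osc}g=\max_kg_k-\min_kg_k$. For $w\in\mathcal W$, let $\pi_w\propto e^{-V_w}$. Since $e^{-V_w}\le\sum_ke^{-V_k}$, this distribution is well defined and depends continuously on $w$.

**Definition 1 (Pareto optimality).** A distribution $q$ is Pareto optimal if no $p$ satisfies $F_k(p)\le F_k(q)$ for all $k$ with at least one strict inequality.

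For a constant $c_w$ that does not depend on $q$,

$$\sum_kw_kF_k(q)=\mathrm{KL}(q\|\pi_w)+c_w.\tag{4}$$

So $\pi_w$ is the unique minimizer of a weighted sum, and is Pareto optimal. We measure the distance to the Pareto front by

$$M(q)=\min_{w\in\mathcal W}\mathrm{KL}(q\|\pi_w).$$

By (4), $M(q)$ bounds the merit function $\sup_p\min_k(F_k(q)-F_k(p))$ used in earlier work.

**Definition 2 (MWGraD flow).** A solution is a $W_2$-continuous curve $q_t$ together with a measurable path $w_t\in\mathcal W$ such that

$$\partial_tq_t=\Delta q_t+\operatorname{div}(q_t\nabla V_{w_t}),\qquad w_t\in\arg\min_{w\in\mathcal W}I(q_t\|\pi_w)\ \text{ for a.e. }t.\tag{5}$$

The equation is meant in the sense of distributions. The second condition is the min-norm rule, because $\sum_kw_k\nabla\log(q/\pi_k)=\nabla\log(q/\pi_w)$.

## 4 Balanced Multiple Wasserstein Gradient Descent

We first rewrite the min-norm rule so that it no longer involves the density. We then turn it into a particle algorithm and state the guarantees.

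### 4.1 Reformulation of the Min-Norm Weights

Let the potentials have bounded Hessians, and let $q\in\mathcal P_2$ have finite Fisher information. Integration by parts gives

$$I(q\|\pi_w)=\int|\nabla\log q|^2dq+J(q,w),\qquad J(q,w)=\int\big(|\nabla V_w|^2-2\Delta V_w\big)dq.$$

The function $J(q,\cdot)$ is convex with gradient $-2D(q,\cdot)$, where

$$D_k(q,w)=\int\big(\Delta V_k-\nabla V_k\cdot\nabla V_w\big)dq.$$

Therefore $w$ is a min-norm weight if and only if

$$\langle v-w,D(q,w)\rangle\le0\qquad\text{for all }v\in\mathcal W.\tag{6}$$

Here $D_k(q,w)$ is the rate of change of $\int V_k\,dq$ under Langevin dynamics for $\pi_w$. So (6) is a *balance condition*: no potential energy increases faster than their $w$-average. Particles can test it by making a trial move and recording how the energies change.

### 4.2 Algorithm and Implementation

A *cloud* is a vector $X=(x_1,\dots,x_N)$ of particles. Put

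$$U(X)=\sum_{i=1}^NV(x_i)\in\mathbb R^K,\qquad\Pi_w=\pi_w^{\otimes N}\propto e^{-\langle w,U\rangle}.$$

Let $\mathsf T_w$ be the kernel that applies $s$ proximal steps of size $h$ for $\pi_w$ to each particle independently. Fix an integer $R>K$, and set

$$\delta=K/R,\qquad m=\lceil3K\log(1/\delta)\rceil,\qquad\mathcal G=\mathcal W\cap R^{-1}\mathbb Z^K.$$

**Algorithm 1 (B-MWGraD).** Draw $X_0\sim q_0^{\otimes N}$. Round $n$ starts from $X=X_{n-1}$ and $C_0=\mathcal W$.

1. For $j=1,\dots,m$:
   * Let $u_j$ be the centroid of $C_{j-1}$. Round it to $w_j\in\mathcal G$ with $\|w_j-u_j\|_1\le\delta$.
   * Draw a trial cloud $X^{(j)}\sim\mathsf T_{w_j}(X,\cdot)$ with fresh randomness.
   * Set $g_j=U(X^{(j)})-U(X)$ and $C_j=\{v\in C_{j-1}:\langle v-u_j,g_j\rangle\ge0\}$.
2. Find a probability vector $\lambda\in\mathbb R^m$, say the one of least norm, such that
$$\sum_j\lambda_j\langle v-w_j,g_j\rangle\le2\delta\sum_j\lambda_j\operatorname{osc}g_j\qquad\text{for all }v\in\mathcal W.\tag{7}$$
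3. Draw $j$ with probability $\lambda_j$, and set $(W_n,X_n)=(w_j,X^{(j)})$.

Condition (7) is the particle version of (6). It amounts to $K$ linear inequalities, one for each vertex of $\mathcal W$. For $K=2$, step 1 is bisection.

**Lemma 1.** *A vector $\lambda$ satisfying (7) exists for all $g_1,\dots,g_m$.*

The proof is in Appendix B. It does not require the $g_j$ to be accurate estimates of anything.

### 4.3 Convergence Analysis

**Assumption 1 (Smoothness).** Each $V_k$ is $C^2$, with $\|\nabla^2V_k\|\le L$ and $e^{-V_k}$ integrable. The initial distribution $q_0\in\mathcal P_2$ has finite entropy and full support.

**Assumption 2 (Isoperimetry).** Every $\pi_w$, $w\in\mathcal W$, satisfies the $\alpha$-LSI.

**Theorem 1 (The flow).**

*(a) Under Assumption 1, the flow (5) has a solution on $[0,\infty)$, and the curve $q_t$ is unique. Every $F_k(q_t)$ is non-increasing.*

*(b) If Assumption 2 also holds, then $M(q_t)\le e^{-2\alpha t}M(q_0)$. Moreover, there is a Pareto optimal $q_\infty=\pi_{w_\infty}$ with $F_k(q_\infty)\le F_k(q_0)$ for all $k$, and*

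$$\mathrm{TV}^2(q_t,q_\infty)\le2e^{-2\alpha t}M(q_0),\qquad W_2^2(q_t,q_\infty)\le\frac8\alpha e^{-2\alpha t}M(q_0).$$

The proof is in Appendix A.

For the particles we need a scale $S\ge1$ such that $\int e^{\operatorname{osc}V/S}d\pi_w\le e$ for all $w$. Gaussian concentration provides such an $S$. It is polynomial in $L$, $1/\alpha$, $|V_k(0)|$, $|\nabla V_k(0)|$ and the second moments of the $\pi_w$, and only $\log S$ will matter. Jensen's inequality gives

$$\int e^{\operatorname{osc}U/(NS)}d\Pi_w\le e.\tag{8}$$

Let $P_n$ be the law of $X_n$ given the weights $W_{1:n}=(W_1,\dots,W_n)$, and let $\hat q_n$ be the average of its marginals.

**Theorem 2 (Finitely many particles).** *Let Assumptions 1 and 2 hold. Choose $h>0$, $s\ge1$ and $\rho\in(0,\frac12)$ with $(1+\alpha h)^s\ge\frac{1+2\rho}{1-2\rho}$. Set $R=\lceil4KNS/\rho\rceil$ and*

$$B=(K-1)\log(R+1)+4\log m+1=O\big(K\log(KNS/\rho)\big).$$

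*Then the following hold for all $N\ge1$ and $n\ge1$.*

*(a) Simultaneous descent. For every $v\in\mathcal W$,*

$$\mathbb E\big[\mathrm{KL}(P_n\|\Pi_v)+\rho\,\mathrm{KL}(P_n\|\Pi_{W_n})\,\big|\,W_{1:n-1}\big]\le\mathrm{KL}(P_{n-1}\|\Pi_v)+B.\tag{9}$$

*In particular, $\mathbb EF_k(\hat q_n)\le F_k(q_0)+nB/N$ for all $k$.*

*(b) Linear convergence, uniformly in time.*

$$\mathbb EM(\hat q_n)\le(1+\rho)^{-n}M(q_0)+\frac{B}{\rho N}.$$

*(c) Closeness to independent samples from one Pareto optimal distribution. For $\ell\ge n$,*

$$\frac1N\mathbb E\,\mathrm{KL}\big(P_\ell\,\|\,\pi_{W_n}^{\otimes N}\big)\le\frac{(1+\rho)^{1-n}}{\rho}M(q_0)+\Big(\frac2{\rho^2}+\ell-n\Big)\frac BN.$$

The proof is in Appendix C. There is no discretization bias and no assumption on gradient errors. The bound also does not involve the conditioning of the weight problem.

**Corollary 1.** *Take $h=1/(2Ld)$, $s=\lceil\log3/\log(1+\alpha h)\rceil$ and $\rho=1/4$. After $n=O(\log(2+M(q_0)/\epsilon))$ rounds with $N=\tilde O(K/\epsilon)$ particles, $\hat q=\hat q_n$ and $W=W_n$ satisfy*

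$$\mathbb E\,\mathrm{KL}(\hat q\|\pi_W)\le\epsilon,\qquad\mathbb EF_k(\hat q)\le F_k(q_0)+\epsilon\quad\text{for all }k.\tag{10}$$

*The cost is $nms=\tilde O(KLd/\alpha)$ proximal steps per particle.*

Indeed, (c) and (3) bound the first quantity by $5(4/5)^nM(q_0)+32B/N$, so $N\ge\max(n,64)B/\epsilon$ suffices. The cost per particle is $\tilde O(K)$ times that of the same sampler on one target. We do not count the centroid computations, which make no access to the targets.

The next theorem shows that B-MWGraD discretizes the MWGraD flow itself.

**Theorem 3 (Consistency).** *In Theorem 2, let $q_0$ be Gaussian, $s=1$ and $\rho=\alpha h/8$. Let $q_t$ solve (5). For every $\tau<\infty$,*

$$\lim_{h\to0}\ \limsup_{N\to\infty}\ \max_{n\le\tau/h}\mathbb E\,W_2(\hat q_n,q_{nh})=0.$$

Finally, no method can achieve (10) from substantially fewer initial particles.

**Theorem 4 (Lower bound).** *For every $K\ge2$ there are Gaussian targets on $\mathbb R^{K-1}$, with $\alpha=L=1$, that have the following property. Consider any procedure that sees $q_0$ only through $N$ independent samples and outputs $W\in\mathcal W$. Suppose that, for every $q_0=\mathcal N(\theta,I)$, (10) holds for some random distribution $\hat q$. Then $N\ge(K-1)/(60\epsilon)$.*

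These two theorems are proved in Appendices D and E.

## 5 Examples and General Objectives

**Energy Functionals.** Assumption 2 holds if every $V_k$ is a strongly convex function plus a bounded function (Bakry et al., 2014), or plus a Lipschitz function (Aida and Shigekawa, 1994). Both classes are closed under convex combinations. The second contains the Gaussian mixtures in the experiments of Nguyen et al. (2025). As for a single target, $\alpha$ is small when the modes are far apart. The constants of the $K$ targets alone do not control $\alpha$ (Chehab et al., 2025).

The rate in Theorem 1 is attained. Let $\pi_k=\mathcal N(a_k,I/\alpha)$ and $q_0=\mathcal N(a_1+z,I/\alpha)$, with $z$ orthogonal to all $a_k-a_1$. Then $q_t=\mathcal N(a_1+e^{-\alpha t}z,I/\alpha)$ and $M(q_t)=e^{-2\alpha t}M(q_0)$.

**Dissimilarity Functions.** Now let $F_k(q)=E_k(q)+\int q\log q$, where $E_k(q)=\sup_{f\in\mathcal H_k}\int f\,dq$. We take each $\mathcal H_k$ countable, with $|f(x)|\le C(1+|x|^2)$ uniformly. Let $\mu_X$ be the empirical measure of $X$, and define

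$$b_N=\sup_{k,\ p\in\mathcal P_2}\big(\mathbb E_{X\sim p^{\otimes N}}E_k(\mu_X)-E_k(p)\big).$$

For example, $E_k$ may be a confining potential plus the squared maximum mean discrepancy to a data set. Then $b_N\le1/N$ for a kernel bounded by one.

Put $U_k(X)=NE_k(\mu_X)$ and $\Pi_w\propto e^{-\langle w,U\rangle}$. Run Algorithm 1 with $\mathsf T_w$ equal to $s$ proximal steps for $\Pi_w$ on $\mathbb R^{Nd}$.

**Corollary 2.** *Suppose that every $\Pi_w$ satisfies the $\alpha$-LSI and (8), and that $q_0\in\mathcal P_2$ has finite entropy. With the parameters of Theorem 2, $\mathbb EF_k(\hat q_n)\le F_k(q_0)+b_N+nB/N$ for all $k$, and*

$$\mathbb E\sup_p\min_k\big(F_k(\hat q_n)-F_k(p)\big)\le(1+\rho)^{-n}\big(F_1(q_0)-\inf F_1\big)+2b_N+\frac B{\rho N}.$$

The proof is in Appendix C. Wang (2024) and Chewi et al. (2024) give conditions on smooth convex energies under which $\alpha$ does not depend on $N$.

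## 6 Conclusion

We have shown that the MWGraD flow is well posed and reaches a single Pareto optimal distribution without convexity. We have also shown that $\tilde\Theta(K/\epsilon)$ particles are necessary and sufficient for the guarantee (10). Our particle bounds hold in expectation and concern B-MWGraD. They do not cover the kernel and neural network approximations of the original algorithm. It remains open whether the $\tilde O(K)$ trial moves per round can be reduced.

## A Proof of Theorem 1

Fix a horizon $\tau$. In this appendix, constants $c,C$ may depend on $\tau$, $q_0$ and the potentials. For a measurable path $w:[0,\tau]\to\mathcal W$, let $q_t^w$ be the law of the solution of

$$dx_t^w=-\nabla V_{w_t}(x_t^w)\,dt+\sqrt2\,d\beta_t,\qquad x_0\sim q_0,$$

where $\beta$ is a Brownian motion. The drift is uniformly Lipschitz in $x$, and $q_0$ has finite entropy and second moment. We use three standard facts about this linear equation.

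* The curve $q^w$ is the only $W_2$-continuous solution of the equation in (5) with path $w$. This follows from the superposition principle (Trevisan, 2016) and pathwise uniqueness.
* We have $\int_0^\tau\!\int|\nabla\log q_t^w|^2dq_t^w\,dt<\infty$ (Bogachev et al., 2015, Theorem 7.4.1).
* For $v\in\mathcal W$, the map $t\mapsto\mathrm{KL}(q_t^w\|\pi_v)$ is absolutely continuous, and the chain rule holds (Ambrosio et al., 2008, Chapters 8 and 10):

$$\frac d{dt}\mathrm{KL}(q_t^w\|\pi_v)=-\int\nabla\log\frac{q_t^w}{\pi_v}\cdot\nabla\log\frac{q_t^w}{\pi_{w_t}}\,dq_t^w.\tag{11}$$

By the first two facts and Section 4.1, the solutions of (5) are exactly the pairs $(q^w,w)$ for which the following defect vanishes:

$$\Gamma(w)=\int_0^\tau\Big[J(q_t^w,w_t)-\min_{v\in\mathcal W}J(q_t^w,v)\Big]dt.$$

**Compactness.** Drive all the diffusions by the same $(x_0,\beta)$. Gronwall's inequality gives

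$$\sup_t|x_t^w|\le C\big(1+|x_0|+\sup_t|\beta_t|\big),\qquad W_2(q_t^w,q_{t'}^w)\le C|t-t'|^{1/2}.$$

The set of paths is weakly compact in $L^2([0,\tau])$. If $w^n\to w$ weakly, then $\int_0^t\nabla V_{w_r^n-w_r}(x_r^w)\,dr\to0$ uniformly in $t$, almost surely. Gronwall's inequality and dominated convergence then give $\sup_tW_2(q_t^{w^n},q_t^w)\to0$.

Hence all the $q_t^w$ lie in one $W_2$-compact set, on which $J$ and $D$ are uniformly continuous. Since $J$ is convex in the weight, $\Gamma(w)\le\liminf\Gamma(w^n)$.

**Existence.** Define $w^n$ recursively. On $[i/n,(i+1)/n)$, let it equal a minimizer of $J(q_{i/n}^{w^n},\cdot)$. Uniform continuity gives $\Gamma(w^n)\to0$. So every weak limit point of $(w^n)$ is a solution.

**Uniqueness.** Let $(q,w)$ and $(q',w')$ be solutions. The quantity $|u|_*=|\nabla V_u(0)|+\sup_x\|\nabla^2V_u(x)\|$ defines a norm on the finite-dimensional space $\{\nabla V_u:u\in\mathbb R^K\}$. Every $q_t$ has full support, by assumption at $t=0$ and by Girsanov's theorem for $t>0$. So the $L^2(q_t)$ norm is also a norm on this space. By continuity in $t$,

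$$c|u|_*^2\le\int|\nabla V_u|^2dq_t\le C|u|_*^2\qquad(0\le t\le\tau).\tag{12}$$

Let $u_t=w_t'-w_t$. Condition (6) gives $\langle u_t,D(q_t,w_t)\rangle\le0\le\langle u_t,D(q_t',w_t')\rangle$ for a.e. $t$. Therefore

$$\begin{aligned}\int|\nabla V_{u_t}|^2dq_t&=\langle u_t,D(q_t,w_t)-D(q_t,w_t')\rangle\\&\le\int\big(\Delta V_{u_t}-\nabla V_{u_t}\cdot\nabla V_{w_t'}\big)\,d(q_t'-q_t)\\&\le C|u_t|_*\big(\mathrm{TV}(q_t,q_t')+W_2(q_t,q_t')\big).\end{aligned}$$

The last step uses two bounds: $|\Delta V_u|\le C|u|_*$, and the gradient of $\nabla V_u\cdot\nabla V_{w'}$ is at most $C|u|_*(1+|x|)$.

Girsanov's theorem with Pinsker's inequality, and synchronous coupling, give

$$\mathrm{TV}^2(q_t,q_t')+W_2^2(q_t,q_t')\le C\int_0^t\!\int|\nabla V_{u_r}|^2dq_r\,dr.$$

With (12) we obtain $|u_t|_*^2\le C\int_0^t|u_r|_*^2dr$. Thus $|u_t|_*=0$ a.e., the drifts agree, and $q=q'$. Since $\tau$ is arbitrary, the solution is global.

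**Descent.** The field $\nabla\log(q_t/\pi_{w_t})$ has least $L^2(q_t)$ norm in the convex set $\{\nabla\log(q_t/\pi_v):v\in\mathcal W\}$. So (11) gives

$$\frac d{dt}\mathrm{KL}(q_t\|\pi_v)\le-I(q_t\|\pi_{w_t})\qquad\text{for every }v\in\mathcal W.\tag{13}$$

Taking $v$ to be the vertices completes (a).

**Convergence.** Assumption 2 gives $I(q_t\|\pi_{w_t})\ge2\alpha M(q_t)$. Let $v_t$ attain $M(q_t)$. Integrating (13) with the fixed weight $v_t$ gives, for $t'\ge t$,

$$M(q_{t'})\le\mathrm{KL}(q_{t'}\|\pi_{v_t})\le M(q_t)-2\alpha\int_t^{t'}M(q_r)\,dr.$$

Hence $M(q_t)$ is non-increasing, and $(1+2\alpha(t'-t))M(q_{t'})\le M(q_t)$. Iterating over finer and finer partitions gives $M(q_t)\le e^{-2\alpha t}M(q_0)$.

Both $q_t$ and $q_{t'}$ are within KL divergence $M(q_t)$ of $\pi_{v_t}$. The inequalities of Pinsker and Talagrand give

$$\mathrm{TV}^2(q_t,q_{t'})\le2M(q_t),\qquad W_2^2(q_t,q_{t'})\le8M(q_t)/\alpha.$$

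So $q_t$ converges to some $q_\infty$ at the stated rates, and $\pi_{v_t}\to q_\infty$. Any limit point $w_\infty$ of $v_t$ satisfies $q_\infty=\pi_{w_\infty}$. Lower semicontinuity of the KL divergence gives $F_k(q_\infty)\le F_k(q_0)$. ∎

## B Proof of Lemma 1

We claim that for every $v\in\mathcal W$ some $j$ satisfies $\langle v-u_j,g_j\rangle\le\delta\operatorname{osc}g_j$. This is clear if some $\operatorname{osc}g_j$ is zero. Otherwise each cut is a proper half-space through the centroid. By Grünbaum (1960), such a cut keeps at most a fraction $1-1/e$ of the volume. So

$$\operatorname{vol}C_m\le(1-1/e)^m\operatorname{vol}\mathcal W<\delta^{K-1}\operatorname{vol}\mathcal W.$$

Suppose that the claim fails for $v$. Then, for all $u\in\mathcal W$ and all $j$,

$$\langle(1-\delta)v+\delta u-u_j,g_j\rangle\ge\langle v-u_j,g_j\rangle-\delta\operatorname{osc}g_j>0.$$

Thus $C_m$ contains $(1-\delta)v+\delta\mathcal W$, whose volume is $\delta^{K-1}\operatorname{vol}\mathcal W$. This contradiction proves the claim.

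Replacing $u_j$ by $w_j$ changes the inner product by at most $\delta\operatorname{osc}g_j$. Therefore

$$\max_{v\in\mathcal W}\min_\lambda\sum_j\lambda_j\big(\langle v-w_j,g_j\rangle-2\delta\operatorname{osc}g_j\big)\le0.$$

The minimax theorem gives (7). ∎

## C Proofs of Theorem 2 and Corollary 2

Selecting one of several trial clouds biases the sampler. The next lemma shows that contraction survives this bias. Its first step is the argument of Gross (1975) along the heat flow; see also Kook (2025).

**Lemma 2.** *Let $\Pi$ satisfy the $\alpha$-LSI. Let $\mathsf T$ consist of $s$ proximal steps for $\Pi$, with $h,s,\rho$ as in Theorem 2. For any pair of random variables $(X,X')$,*

$$\mathrm{KL}(\mathrm{Law}(X')\|\Pi)\le(1-2\rho)\,\mathrm{KL}(\mathrm{Law}(X)\|\Pi)+2\,\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X'|X)\,\|\,\mathsf T(X,\cdot)\big).$$

*Proof.* Let $\mathsf H_t$ be convolution with $\mathcal N(0,tI)$. The measure $\nu_t=\Pi*\mathcal N(0,tI)$ satisfies the LSI with constant $\alpha_t=\alpha/(1+\alpha t)$. Fix $p>1$ and put

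$$p_t=1+(p-1)\frac{1+\alpha h}{1+\alpha t},\qquad\text{so that }\dot p_t=-\alpha_t(p_t-1).$$

Let $f$ be a positive constant plus a nonnegative $C_c^\infty$ function. Put $f_t=\mathsf H_{h-t}f$ and $Z_t=\int f_t^{p_t}d\nu_t$. Since $\partial_tf_t=-\frac12\Delta f_t$ and $\partial_t\nu_t=\frac12\Delta\nu_t$,

$$Z_t\,\frac d{dt}\log\|f_t\|_{L^{p_t}(\nu_t)}=\frac{\dot p_t}{p_t^2}\int f_t^{p_t}\log\frac{f_t^{p_t}}{Z_t}\,d\nu_t+\frac{p_t-1}2\int f_t^{p_t-2}|\nabla f_t|^2d\nu_t.$$

By the LSI, the first integral is at most $p_t^2/(2\alpha_t)$ times the second. So the right side is nonnegative, and $\|\mathsf H_hf\|_{L^{p_0}(\Pi)}\le\|f\|_{L^p(\nu_h)}$. By density this holds for all $f\ge0$.

The backward kernel $\mathsf R$ is a conditional expectation, so it contracts $L^p(\Pi)$ into $L^p(\nu_h)$. Hence one proximal step $\mathsf H_h\mathsf R$ contracts $L^p(\Pi)$ into $L^{p_0}(\Pi)$, where $p_0-1=(1+\alpha h)(p-1)$. Starting from $p=2$ and iterating,

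$$\|\mathsf Tf\|_{L^{\bar p}(\Pi)}\le\|f\|_{L^2(\Pi)},\qquad\bar p=1+(1+\alpha h)^s\ge\frac2{1-2\rho}.$$

Let $b$ be the expected conditional divergence in the statement, and let $\varphi$ be bounded. We apply (2) first conditionally on $X$, and then to $X$:

$$\begin{aligned}\mathbb E\varphi(X')&\le2b+2\,\mathbb E\log(\mathsf Te^{\varphi/2})(X)\\&\le2b+\frac2{\bar p}\mathrm{KL}(\mathrm{Law}(X)\|\Pi)+2\log\|\mathsf Te^{\varphi/2}\|_{L^{\bar p}(\Pi)}.\end{aligned}$$

The last term is at most $\log\int e^\varphi d\Pi$. Taking the supremum over $\varphi$ proves the lemma. ∎

### Proof of Theorem 2

Condition on $W_{1:n-1}$, which takes finitely many values. Write $X=X_{n-1}$, $X'=X_n$, $W=W_n$ and $P=P_{n-1}$. Let $Q$ and $Q'=P_n$ be the laws of $X$ and $X'$ given $W$, and put

$$a=\mathbb E\,\mathrm{KL}(Q\|\Pi_W),\qquad a'=\mathbb E\,\mathrm{KL}(Q'\|\Pi_W).$$

By (2) and (8), every law $\Lambda$ and every $w\in\mathcal W$ satisfy

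$$\int\operatorname{osc}U\,d\Lambda\le NS\big(1+\mathrm{KL}(\Lambda\|\Pi_w)\big).\tag{14}$$

In particular, a finite divergence to one $\Pi_w$ implies a finite divergence to all of them. This holds for $P_0$. Steps 1 and 2 then show by induction that every divergence below is finite.

**Step 1: the cost of revealing the weight.** The mutual information of $X$ and $W$ is at most $\log|\mathcal G|\le(K-1)\log(R+1)$. Hence

$$\mathbb E\,\mathrm{KL}(Q\|\Pi_v)\le\mathrm{KL}(P\|\Pi_v)+(K-1)\log(R+1).\tag{15}$$

**Step 2: the cost of selecting a trial.** Let $\nu_X$ be the average over $j$ of the laws of $w_j$ given $X$. Given $X$ and $w_j$, the cloud $X^{(j)}$ has law $\mathsf T_{w_j}(X,\cdot)$. The output is one of the $m$ trials, so

$$\mathbb P(W=w,\ X'\in\cdot\mid X)\le m\,\nu_X(w)\,\mathsf T_w(X,\cdot).\tag{16}$$

The law on the left is therefore within divergence $\log m$ of $\nu_X(w)\mathsf T_w(X,\cdot)$. The chain rule gives

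$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X'|X,W)\,\|\,\mathsf T_W(X,\cdot)\big)\le\log m.$$

The kernel $\mathsf T_w$ consists of $s$ proximal steps for $\Pi_w$, which satisfies the $\alpha$-LSI. Apply Lemma 2 conditionally on $W=w$ and average over $w$. This gives

$$a'\le(1-2\rho)a+2\log m.\tag{17}$$

**Step 3: balance.** Let $g=U(X')-U(X)$. We use (7), then (14) for $Q$ and $Q'$, and then $\delta\le\rho/(4NS)$:

$$\mathbb E\langle v-W,g\rangle\le2\delta\,\mathbb E\operatorname{osc}g\le\frac\rho2(2+a+a').\tag{18}$$

**Step 4: from one weight to all weights.** The function $\log(\Pi_w/\Pi_v)$ equals $\langle v-w,U\rangle$ plus a constant. The constant cancels between $Q$ and $Q'$, so

$$\mathbb E\,\mathrm{KL}(Q'\|\Pi_v)-\mathbb E\,\mathrm{KL}(Q\|\Pi_v)=a'-a+\mathbb E\langle v-W,g\rangle.$$

Add $\rho a'$ to both sides. By (18) and then (17), the new right side is at most

$$\Big(1+\frac{3\rho}2\Big)a'-\Big(1-\frac\rho2\Big)a+\rho\ \le\ -3\rho^2a+(2+3\rho)\log m+\rho\ \le\ 4\log m+1.$$

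Together with (15), this proves (9). Taking $v$ to be a vertex, summing over rounds and using (3) gives the rest of (a).

**Step 5: iteration.** Let $M_n=\mathbb E\min_v\mathrm{KL}(P_n\|\Pi_v)$ and $A_n=\mathbb E\,\mathrm{KL}(P_n\|\Pi_{W_n})$. Then $M_n\le A_n$ and $M_0=NM(q_0)$.

In (9), the weight $v$ may depend on $W_{1:n-1}$. Choosing the minimizer for $P_{n-1}$ gives

$$M_n+\rho A_n\le M_{n-1}+B.$$

Hence $(1+\rho)M_n\le M_{n-1}+B$, and so $M_n\le(1+\rho)^{-n}M_0+B/\rho$. With (3) this proves (b).

The same inequality gives $A_n\le(M_{n-1}+B)/\rho$, which implies (c) for $\ell=n$. For $\ell>n$, apply (9) with $v=W_n$ in rounds $n+1,\dots,\ell$. ∎

### Proof of Corollary 2

Steps 1–5 used only the LSI for $\Pi_w\propto e^{-\langle w,U\rangle}$ and (8). So (9) and the bound $M_n\le(1+\rho)^{-n}M_0+B/\rho$ still hold.

Put $F_w=\sum_kw_kF_k$ and $\mathcal F_w(P)=\int\langle w,U\rangle\,dP+\int P\log P$. Then $\mathrm{KL}(P\|\Pi_w)=\mathcal F_w(P)-\mathcal F_w(\Pi_w)$. If $\bar q$ is the average marginal of $P$, then

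$$NF_w(\bar q)\le\mathcal F_w(P),\qquad\mathcal F_w(p^{\otimes N})\le N\big(F_w(p)+b_N\big).\tag{19}$$

The first inequality follows from the variational form of $E_k$ and subadditivity of differential entropy. The second follows from the definition of $b_N$. Summing (9) at a vertex and using (19) proves the first claim.

By (19) again, for all $p$ and $v$,

$$\min_k\big(F_k(\hat q_n)-F_k(p)\big)\le F_v(\hat q_n)-F_v(p)\le\frac1N\mathrm{KL}(P_n\|\Pi_v)+b_N.$$

Also $M_0\le N(F_1(q_0)-\inf F_1+b_N)$. The bound on $M_n$ now gives the second claim. ∎

## D Proof of Theorem 3

Let $h\le1/(2L)$. For a deterministic sequence $\omega=(\omega_1,\omega_2,\dots)$ of weights, let $p_n^\omega$ be the law of one particle after proximal steps with weights $\omega_1,\dots,\omega_n$. We also view $\omega$ as the path equal to $\omega_{n+1}$ on $[nh,(n+1)h)$, and use the notation of Appendix A.

**Step 1: fixed weights.** The law $\mathsf R(\cdot|y)$ is $(1/h-L)$-strongly log-concave. Its score differs from that of $\mathcal N(y-h\nabla V_w(y),hI)$ by $\nabla V_w(x')-\nabla V_w(y)$. By Talagrand's inequality and the LSI, these two laws are within $Ch^{3/2}(1+|y|)$ in $W_2$. So one proximal step can be written as

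$$x'=x-h\nabla V_w(x)+\sqrt{2h}\,\xi+\eta,\qquad\mathbb E[|\eta|^2\mid x]\le Ch^3(1+|x|^2),$$

with $\xi$ standard normal and independent of $x$. The diffusion over time $h$ has the same expansion. Discrete Gronwall and Taylor's formula then give, uniformly in $\omega$ and $n\le\tau/h$,

$$W_2(p_n^\omega,q_{nh}^\omega)\le C\sqrt h,\qquad\int V\,d(p_{n+1}^\omega-p_n^\omega)=hD(q_{nh}^\omega,\omega_{n+1})+o(h).\tag{20}$$

The remainder is uniform because the Hessians are bounded and continuous, and the second moments are uniformly bounded.

Let $v_n$ minimize $J(q_{nh}^\omega,\cdot)$. It depends only on $\omega_1,\dots,\omega_n$. Convexity gives $J(q,w)-J(q,v)\le2\langle v-w,D(q,w)\rangle$. With (20) and the uniform continuity of $J$, we obtain, as $h\to0$,

$$\Gamma(\omega)\le2\sum_{n\le\tau/h}\Big\langle v_n-\omega_{n+1},\int V\,d(p_{n+1}^\omega-p_n^\omega)\Big\rangle+o(1).\tag{21}$$

**Step 2: the algorithm's weights.** Fix $h$, and let $\omega=(W_1,W_2,\dots)$. By (16) and induction, the law of $X_n$ restricted to the event that $W_{1:n}$ takes a given value is at most $m^n(p_n^\omega)^{\otimes N}$.

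Let $\bar q$ be the average marginal of $X_n$ given either $W_{1:n}$ or $W_{1:n+1}$. Dividing by the probability of the conditioning event and using (3),

$$\mathbb E\,\mathrm{KL}(\bar q\|p_n^\omega)\le\frac{n\log m+(n+1)\log|\mathcal G|}N\longrightarrow0\qquad(N\to\infty).$$

The laws $p_n^\omega$ satisfy a common bound $\int e^{c|x|^2}dp_n^\omega\le C$, with constants depending on $h$. Indeed, $q_0$ is Gaussian, and $\mathsf R(\cdot|y)$ is strongly log-concave with mode of norm $O(1+|y|)$. For such a law $p$, the weighted Pinsker inequality (Bolley and Villani, 2005) states that

$$\int(1+|x|^2)\,d|\bar q-p|\le C\Big(\mathrm{KL}(\bar q\|p)+\sqrt{\mathrm{KL}(\bar q\|p)}\Big).$$

So $\mathbb EW_2(\hat q_n,p_n^\omega)\to0$. It also follows that the expectation of the $n$-th summand in (21) differs by a vanishing amount from

$$\frac1N\mathbb E\big\langle v_n-W_{n+1},\,U(X_{n+1})-U(X_n)\big\rangle.$$

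By (7), this is at most $\frac{2\delta}N\mathbb E[\operatorname{osc}U(X_n)+\operatorname{osc}U(X_{n+1})]=O(\delta)$, which tends to zero. Thus $\lim_{h\to0}\limsup_N\mathbb E\,\Gamma(\omega)=0$.

**Step 3: conclusion.** By the compactness and uniqueness in Appendix A, $\Gamma(w^i)\to0$ implies $\sup_tW_2(q_t^{w^i},q_t)\to0$. This distance is also bounded over all paths. Hence $\mathbb E\sup_tW_2(q_t^\omega,q_t)$ vanishes in the double limit. Combining this with (20) and Step 2 proves the theorem. ∎

## E Proof of Theorem 4

Let $\pi_k=\mathcal N(a_k,I)$, where the simplex with vertices $a_1,\dots,a_K$ contains $[-1,1]^{K-1}$. Then $\pi_w=\mathcal N(a_w,I)$ with $a_w=\sum_kw_ka_k$.

Let $\theta\in\{\pm N^{-1/2}\}^{K-1}$. Then $q_0=\mathcal N(\theta,I)$ equals $\pi_w$ for some $w$. Average the last $K$ inequalities in (10) with weights $w$ and use (4). This gives $\mathbb E\,\mathrm{KL}(\hat q\|q_0)\le\epsilon$.

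For every $z$ we have $\mathrm{KL}(\hat q\|\mathcal N(z,I))\ge\frac12|\int x\,d\hat q-z|^2$. Apply this with $z=\theta$ and with $z=a_W$. The triangle inequality gives

$$\mathbb E|a_W-\theta|^2\le8\epsilon.$$

Now draw $\theta$ uniformly. Each coordinate of the sample mean is a sufficient statistic for the corresponding sign, and has law $\mathcal N(\pm N^{-1/2},1/N)$. So any guess of that sign is wrong with probability at least $\mathbb P(\mathcal N(0,1)>1)>0.15$. A wrong sign in $a_W$ contributes at least $1/N$ to $|a_W-\theta|^2$. Hence $8\epsilon\ge0.15(K-1)/N$, and $N\ge(K-1)/(60\epsilon)$. ∎
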